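# The Number of Linear Optimizations Needed to Enclose the Feasible Region of a Convex Multiplicative Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** To initialize his Outcome Space Algorithm, Benson encloses the feasible region $D\subseteq\Re^n$ in a simplex by optimizing $n+1$ linear functions over $D$. This article shows how far that construction can be improved by deterministic procedures that learn about $D$ only from arbitrarily selected maximizers of linear functions. We measure an enclosure by the largest factor by which it overstates a width of $D$. With $2n+k$ optimizations, the best factor that can be guaranteed is $k^{(1+o(1))n/k}$ as $k$ and $n/k$ tend to infinity. With $2n$ optimizations, it lies between $F_{n+2}-1$ and $2^n-1$, where $F_i$ is the $i$th Fibonacci number. A factor $O(n)$ can be reached with $O(n\log n)$ optimizations, and it requires $\Omega(n\log n/\log\log n)$ of them.

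**Key words:** Convex multiplicative programming, Global optimization, Containing simplex, Outer approximation, Oracle complexity, Lower bounds

## 1. Introduction

Let $D\subseteq\Re^n$, $n\ge2$, be a *body*, that is, a compact convex set with nonempty interior. Let $f_1,\dots,f_p$ be convex functions that are positive on $D$. The problem

$$(P_D)\qquad \min\ \prod_{j=1}^p f_j(x),\quad\text{s.t. }x\in D,$$

can be solved globally by the Outcome Space Algorithm of Benson [4]. That algorithm starts from numbers $\hat y_j>\max_D f_j$. To find them without solving convex maximization problems, Theorem 5.1 of [4] optimizes $n+1$ linear functions over $D$ and builds a simplex $S\supseteq D$ from the results. Corollary 5.1 of [4] then evaluates each $f_j$ at the vertices of $S$. One simplex serves all the factors. Similar constructions initialize many other global optimization methods [8].

The simplex is valid, but no bound on its quality is given in [4]. For a convex set $K$, let

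$$w(K,c)=\sup_{x\in K}\langle c,x\rangle-\inf_{x\in K}\langle c,x\rangle,$$

and define the *ratio* of an enclosure $S\supseteq D$ by

$$\rho(S,D)=\sup_{c\ne0}\ w(S,c)/w(D,c).$$

For positive convex quadratic factors, such as those in the examples of [4], the worst overestimate of $\max_D f_j$ is of order $\rho(S,D)^2$ (Theorem 2.1).

Let $\rho(n,m)$ be the best ratio that can be guaranteed with $m$ linear optimizations over $D$, which we term *calls*. Throughout, the calls are chosen deterministically and adaptively, but without reference to the factors. A call may return any maximizer, and nothing else is known about $D$.

Several earlier results bear on $\rho(n,m)$. For $m=2n$, Betke and Henk [5] construct a containing parallelepiped that estimates the volume of $D$ within a factor of about $n!$. Walter [12, 13] shows that $2n$ calls are necessary and sufficient to find the affine hull of a polytope.

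For $m=O(n^2\log n)$, the barycentric spanner algorithm of Awerbuch and Kleinberg [2], applied to $D-D$, gives ratio $O(n)$. The determinant methods of Khachiyan [10], Kumar and Yıldırım [11] and Bhaskara et al. [6] take fewer steps. Each step, however, maximizes a convex quadratic function over the set, and this is the operation that the simplex is meant to avoid.

On the negative side, the argument of Bárány and Füredi [3] and Brieden et al. [7], in which calls are answered as if $D$ were a ball, gives $\rho(n,m)=\Omega(n/\log m)$. We know of no earlier superlinear lower bound on $\rho(n,m)$ for any $m\ge2n$.

Our aim is to describe $\rho(n,m)$ between $2n$ and about $n\log n$ calls. The main result is

$$\rho(n,2n+k)=k^{(1+o(1))\,n/k}\qquad\text{as }\min\{k,n/k\}\to\infty. \tag{1}$$

Thus the upper and lower bounds agree, including the constant in the exponent. The same formula holds when the enclosure must be a simplex. We also prove that, for each fixed $\alpha>2$,

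$$\rho(n,\lfloor\alpha n\rfloor)=\Omega\big(n^{1+1/(14\alpha+2)}\big)\quad\text{and}\quad \rho(n,\lfloor\alpha n\rfloor)=O\big(n^{1+1/(\alpha-2)}\big). \tag{2}$$

Finally, we determine the number of calls needed for ratio $O(n)$ up to a factor $O(\log\log n)$.

Section 2 relates bounds on the factors to widths. Section 3 develops the lower bounds, and Section 4 gives the algorithm that supplies the upper bounds. Section 5 explains how to obtain a simplex from it. Section 6 contains examples, and Section 7 concludes.

## 2. Conversion to a problem about widths

We write $|\cdot|$ for the Euclidean norm and $e_i$ for the $i$th unit vector.

DEFINITION 2.1. A *call* with vector $c\ne0$ returns an arbitrary maximizer of $\langle c,x\rangle$ over $D$. An *$m$-call procedure* makes at most $m$ calls, each determined by the earlier answers, and then outputs a convex set $S$ determined by the answers. For every body $D$ and all valid answers, $S$ must contain $D$. The *guarantee* of the procedure is the supremum of $\rho(S,D)$ over all bodies and valid answers. The infimum of the guarantees of all $m$-call procedures is $\rho(n,m)$.

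Computation between calls is unrestricted. The next result shows what the ratio means for the choice of $\hat y$.

THEOREM 2.1. *Let $S\supseteq D$ be compact and convex, and let $\rho=\rho(S,D)$. The supremum of $\max_S f/\max_D f$ over all convex quadratic functions $f$ that are positive on $\Re^n$ lies between $\rho^2$ and $(2\rho+1)^2$.*

*Proof.* Let $h$ be the midpoint of the range of $\langle c,\cdot\rangle$ on $D$, and let $f(x)=(\langle c,x\rangle-h)^2+\delta$. Then $\max_Df=w(D,c)^2/4+\delta$ and $\max_Sf\ge w(S,c)^2/4$. Letting $\delta\downarrow0$ and varying $c$ gives the lower bound.

Any admissible $f$ can be written as $f(x)=|Mx+v|^2$. Since $w(K,\cdot)$ is the support function of $K-K$, we have $S-S\subseteq\rho(D-D)$. Hence each $y\in S$ equals $x+\rho(x'-x'')$ for some $x,x',x''\in D$. The triangle inequality gives $\sqrt{f(y)}\le(1+2\rho)\max_D\sqrt f$. □

All of our lower bounds use the following observation.

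LEMMA 2.1. *Suppose that a procedure stops after its calls $c^i$ have received the answers $x^i$. Let*

$$\bar P=\{x\mid\langle c^i,x\rangle\le\langle c^i,x^i\rangle\text{ for all }i\}.$$

*Assume that $\bar P$ has nonempty interior and that a polytope $\bar Q\subseteq\bar P$ contains every $x^i$. Then, for each $c\neq0$, the guarantee is at least $w(\bar P,c)/w(\bar Q,c)$. In particular, it is infinite if $\dim\bar Q<n$.*

*Proof.* The answers are valid for every body $D$ with $\bar Q\subseteq D\subseteq\bar P$. These bodies cover $\bar P$, so the output contains $\bar P$. They also include polytopes arbitrarily close to $\bar Q$: adjoin to $\bar Q$ a small $n$-dimensional simplex lying in $\bar P$ near a point of $\bar Q$. □

The sets $D$ in our lower bounds are therefore full-dimensional polytopes. They satisfy the differentiability and Slater assumptions of [4].

## 3. Lifting, cutting, and lower bounds

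We first reduce the problem to a game in which the coordinates appear one at a time. We then give a strategy for this game. We identify $\Re^j$ with the subspace $\Re^j\times\{0\}$ of $\Re^{j+1}$.

### 3.1. THE ENCLOSURE GAME

DEFINITION 3.1. A *position* consists of an integer $j\le n$ and $j$-dimensional polytopes $Q\subseteq P\subseteq\Re^j$. Initially $j=0$. A questioner repeatedly selects one of two moves, and an adversary completes it.

(a) *Lift* (if $j<n$). The adversary chooses $z\in P$. Then $Q$ becomes $\operatorname{conv}(Q\cup\{z+e_{j+1}\})$, $P$ becomes $P\times[0,1]$, and $j$ increases by one.

(b) *Cut.* The questioner names $c\in\Re^j\setminus\{0\}$. The adversary may replace $Q$ by $\operatorname{conv}(Q\cup\{x\})$ for some $x\in P$. Then the inequality $\langle c,y\rangle\le\max_Q\langle c,\cdot\rangle$ is added to $P$.

The next theorem shows that a lift costs a procedure two calls, while a cut costs one. Part (a) is the counterpart for enclosures of Walter's bound [12].

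THEOREM 3.1. (a) *If $m<2n$, then $\rho(n,m)=\infty$.*

(b) *Suppose that the adversary can ensure $\rho(P,Q)\ge R$ in every position with $j=n$ reached after at most $k$ cuts. Then $\rho(n,2n+k)\ge R$.*

*Proof.* Fix a procedure and $\eta\in(0,1)$. We maintain a position, an injective affine map $T:\Re^j\to\Re^n$ with image $F$, and a polytope $\bar Q$ that contains all the answers and satisfies $T(Q)\subseteq\bar Q\subseteq F$. Initially $F=\bar Q=\{0\}$. With $\bar P$ as in Lemma 2.1, we keep three properties.

(i) $\bar Q\cup T(P)\subseteq\bar P$.

(ii) Every past objective is nonconstant on $F$, except possibly one, which is said to be *waiting*.

(iii) $w(\bar Q,c)\le(1-\eta)^{-j}w(T(Q),c)$ for all $c$.

Adjoining the same points to two nested sets does not increase the difference of their widths, and it does not decrease the smaller width. This operation therefore preserves any inequality of the form (iii).

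When a call $c$ arrives, we update the data as follows and return a maximizer of $c$ over the updated $\bar Q$.

*Case 1: $c$ is nonconstant on $F$.* Play a cut with the linear part of $\langle c,T(\cdot)\rangle$. If the adversary adjoins $x$ to $Q$, adjoin $T(x)$ to $\bar Q$. The maximum of $c$ over $\bar Q$ is at least its maximum over $T(Q)$, so (i) persists. So do (ii) and (iii).

*Case 2: $c$ is constant on $F$, and no objective is waiting.* Declare $c$ waiting. Its halfspace contains $F$, so nothing else needs to change.

*Case 3: $c$ is constant on $F$, and $c'$ is waiting.* Choose $v$ with $\langle c',v\rangle<0$ and $\langle c,v\rangle\ne0$. Then $v$ is not parallel to $F$. Let $y^\circ$ be an interior point of $Q$ in $\Re^j$. Play a lift, with result $Q',P'$, and set

$$T'(y,\xi)=T((1-\eta)y+\eta y^\circ)+\xi\delta v,\qquad \bar Q'=\operatorname{conv}(\bar Q\cup T'(Q')).$$

Each past inequality that is nonconstant on $F$ is strict at $T(y^\circ)$. It therefore holds on $T'(P')$ when $\delta>0$ is small. The waiting inequality holds there because $\langle c',v\rangle<0$.

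On the image of $T'$, the objective $c$ depends only on $\xi$, and $\xi$ has range $[0,1]$ on both $\bar Q'$ and $T'(P')$. Hence the new inequality also holds on $T'(P')$, and (i) persists. Both $c$ and $c'$ are now nonconstant, so no objective is waiting.

Finally, $T'(Q)\subseteq\bar Q$ is a copy of $T(Q)$ scaled by $1-\eta$. Adjoining $T'(Q')$ to both $T'(Q)$ and $\bar Q$ proves (iii) for $j+1$.

Near a relative interior point of $T(Q)$, only the waiting inequality can be active. Thus $\bar P$ always has nonempty interior, and Lemma 2.1 applies. If the procedure stops with $j<n$, its guarantee is infinite. This must happen when $m<2n$, since each lift uses two calls.

If it stops with $j=n$ after at most $2n+k$ calls, then at most $k$ cuts were played. By (i) and (iii), its guarantee is at least $(1-\eta)^nR$. Let $\eta\downarrow0$. □

Let $F_1=F_2=1$ and $F_{i+2}=F_{i+1}+F_i$. The next proof uses the known Fibonacci growth of inverses of triangular zero-one matrices [1, 9].

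COROLLARY 3.1. $\rho(n,2n)\ge F_{n+2}-1$.

*Proof.* With no cuts, $P$ is always the unit cube. The adversary can make the $j$th new vertex of $Q$ equal to

$$x^j=e_j+e_{j-1}+e_{j-3}+e_{j-5}+\cdots,$$

where only positive indices occur. Let $c_i=(-1)^{i+1}F_i$. The sum $F_{j-1}+F_{j-3}+\cdots$ equals $F_j$ for even $j$ and $F_j-1$ for odd $j$. Hence $\langle c,x^j\rangle$ is $0$ for even $j$ and $1$ for odd $j$. It follows that $w(Q,c)=1$, whereas $w(P,c)=\sum_{i\le n}F_i=F_{n+2}-1$. □

### 3.2. LIFTING

A few cuts can destroy the single bad direction of Corollary 3.1. The adversary will therefore maintain a space of bad directions, of dimension slightly above $k/2$. Almost every lift will enlarge a determinant on this space by a factor of about $k$, and each pair of cuts will remove only one dimension. The gain comes from a standard fact about vertices.

LEMMA 3.1. *Let $\mathcal B$ be a finite list of linear functionals on a space of dimension at least $s$, and suppose that $B(u)=\sum_{b\in\mathcal B}b(u)^2$ is positive definite. Then some $u$ satisfies $B(u)=s$ and $|b(u)|\le1$ for all $b\in\mathcal B$.*

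*Proof.* The inequalities $|b(u)|\le1$ define a polytope. At a vertex, at least $s$ of them are tight, so $B\ge s$ there. Scale this vertex toward the origin. □

Fix positive integers $g,s,t$ with $t\ge s+g$, and put

$$\ell=\lfloor k/2\rfloor,\quad d=\ell+t,\quad\kappa=d(d+1),\quad\mu=1+\frac{s}{9g^2},\quad L=144n^4 .$$

Assume that $d\le n$. The *opening* lasts until $j=d$. During it, the adversary chooses $z=0$ in each lift and adjoins no point in any cut. At its end, $Q=\operatorname{conv}\{0,e_1,\dots,e_d\}$.

Later cuts are grouped in consecutive pairs. The first cut of a pair is *open* until the second is played. Let $c^0$ be the vector of the open cut, or $0$ if there is none. Let $P^+$ be the polytope defined by all the inequalities of $P$ except the open cut. Let $\pi$ be the projection onto the first $d$ coordinates.

After the opening, the adversary maintains:

- a point $o\in Q$;
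- a subspace $U$ with $\Re^d\subseteq U\subseteq\Re^j$;
- a finite list $\mathcal B$ of functionals on $U$ whose sum of squares $B$ is positive definite;
- a subspace $C\subseteq\Re^j$ on which $\pi$ is injective.

With $K=\{u\in U\mid |b(u)|\le1\text{ for all }b\in\mathcal B\}$, these data will satisfy

$$o+K\subseteq P^+, \tag{3}$$

$$w(Q,c)\le2|\pi c|\quad\text{for all }c\in C. \tag{4}$$

Since $o\in P$, condition (3) implies that

$$o+u\in P\quad\text{whenever }u\in K\text{ and }\langle c^0,u\rangle\le0. \tag{5}$$

Initially, $o$ is the centroid of $Q$, $U=C=\Re^d$, and $\mathcal B$ consists of the functionals $u\mapsto\kappa u_i$. Then $o+K\subseteq Q$, and (3) and (4) hold.

We use the same letter for a quadratic form and its bilinear form. For $c\in\Re^j$, define $c^\sharp\in U$ by $B(c^\sharp,u)=\langle c,u\rangle$ for all $u\in U$, and put

$$G(c)=B(c^\sharp)=\max\{\langle c,u\rangle^2\mid u\in U,\ B(u)\le1\}.$$

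The form $G$ is positive definite on $C$. Its eigenvalues on $C$ are always taken relative to the form $|\pi c|^2/\kappa^2$. Let $\lambda_{\max}$ be the largest eigenvalue, and let $\lambda_*$ be the $(s+g)$th smallest. For a subspace $W\subseteq C$, let $\det W$ be the product of the eigenvalues of $G$ restricted to $W$. Initially all of these quantities equal $1$. Only a completed pair of cuts will lower $\dim C$, and it will do so by one. Hence $\dim C\ge t$ throughout.

Lifts are played in *rounds* of $g+1$. A cut during a round abandons that round, and the next lift starts a new one.

At the start of a round, let $j$ be the current dimension. Let $C_0$ be spanned by eigenvectors for the $s+g$ smallest eigenvalues. Choose, one after another, vectors

$$u^1,\dots,u^g\in K\cap\{c^\sharp\mid c\in C_0\}$$

that are mutually $B$-orthogonal and satisfy $\langle c^0,u^i\rangle=0$ and $B(u^i)=s$. Lemma 3.1 permits this, because each choice is subject to at most $g$ linear equations in a space of dimension $s+g$. Put $u^{g+1}=-(u^1+\dots+u^g)/g$.

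In the $i$th lift of the round, the adversary chooses $z=o+u^i$, which is allowed by (5). It also replaces each $c\in C$ by $c-\langle c,u^i\rangle e_{j+i}$. This linear map preserves $\pi c$, and we use it to identify the old and new spaces $C$.

If the round is completed, the adversary replaces $o$ by

$$o+\frac1{3g}\sum_{i=1}^ge_{j+i}+\frac13e_{j+g+1}. \tag{6}$$

It then adds $e_{j+1},\dots,e_{j+g}$ to $U$, extends the old functionals by zero on these vectors, and appends the functionals $u\mapsto3g\,u_{j+i}$, $i=1,\dots,g$, to $\mathcal B$.

LEMMA 3.2. *Lifts preserve $o\in Q$, (3) and (4). An uncompleted round leaves $G$ unchanged on $C$. A completed round multiplies $\det C$ by $\mu^g$ and decreases no $\det W$. After it, the largest eigenvalue is at most the previous value of $\max\{\lambda_{\max},\mu\lambda_*\}$.*

*Proof.* An extended vector $c$ takes the value $\langle c,o\rangle$ at the new vertex $o+u^i+e_{j+i}$. Its range on $Q$ is thus unchanged, which proves (4). Until the round is completed, $o$, $K$ and the restriction of $c$ to $U$ are unchanged as well.

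The point (6) is the convex combination of $o$, the first $g$ new vertices and the last new vertex, with weights $1/3$, $1/(3g)$ each, and $1/3$. The vectors $u^i$ cancel in this combination. Hence the point lies in $Q$. Condition (3) persists because the new coordinates of the points of $o+K$ lie in $[0,1]$.

Write $u^i=(\tilde c^{\,i})^\sharp$ with $\tilde c^{\,i}\in C_0$, for $i\le g$. On $C$, the new form is

$$G'(c)=G(c)+\frac1{9g^2}\sum_{i=1}^g\langle c,u^i\rangle^2=G(c)+\frac1{9g^2}\sum_{i=1}^gG(c,\tilde c^{\,i})^2.$$

The vectors $\tilde c^{\,i}$ are $G$-orthogonal, and $G(\tilde c^{\,i})=s$. Therefore $G\le G'\le\mu G$, and the determinant is multiplied by $\mu^g$. The remaining vectors of the eigenbasis are $G$-orthogonal to $C_0$, so they remain eigenvectors with the same eigenvalues. The new eigenvalues on $C_0$ are at most $\mu\lambda_*$. □

### 3.3. CUTTING

At the first cut of a pair, the adversary adjoins no point and changes none of its data. At the second, it adjoins one point, chosen to create slack in both cuts.

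LEMMA 3.3. *The adversary can answer the second cut of a pair so that $o\in Q$, (3) and (4) persist, $\dim C$ drops by one, and $\lambda_{\max}$ does not increase. Moreover:*

(a) *for each subspace $W$ of the new $C$, $\det W$ is divided by at most $L$;*

(b) *$\det C$ is divided by at most $L$ times the previous $\lambda_{\max}$.*

*Proof.* Let $c^0$ and $c^1$ be the vectors of the pair. Two lines through the origin of a Euclidean space have a bisector that makes an angle of at most $45^\circ$ with each. Applying this in $(U,B)$, we obtain $u\in U$ with

$$B(u)=1,\qquad\langle c^0,u\rangle\le0,\qquad|\langle c^i,u\rangle|\ge\sqrt{G(c^i)/2}\quad(i=0,1).$$

Since $u\in K$, (5) shows that $o+u\in P$. The adversary adjoins this point to $Q$ and moves $o$ to $o'=o+u/n$. Both cuts hold at $o$ and at $o+u$. The slack of cut $i$ at $o'$ is therefore at least $\sqrt{G(c^i)}/(\sqrt2\,n)$.

Multiply each functional in $\mathcal B$ by $n/(n-1)$. For each $i$ with $G(c^i)>0$, append the functional

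$$\sqrt2\,n\,\langle c^i,\cdot\rangle/\sqrt{G(c^i)}.$$

Denote the resulting objects by $K'$, $B'$ and $G'$. Then $o'+K'\subseteq o+K$, and both cuts hold on $o'+K'$. (If $G(c^i)=0$, then $c^i$ vanishes on $U$.) This proves (3). Replace $C$ by a hyperplane of $C$ on which $\langle c,u\rangle=0$. Then (4) persists.

We have $B'\ge B$ and

$$\frac{\det B'}{\det B}\le\Big(\frac n{n-1}\Big)^{2n}(1+2n^2)^2\le L.$$

On the dual space of $U$, the eigenvalues of $G'$ relative to $G$ thus lie in $(0,1]$ and have product at least $1/L$. By interlacing, the same is true on each subspace. Since $C$ embeds in this dual space, (a) follows, and $\lambda_{\max}$ does not increase. The determinant on the old space $C$ is also divided by at most $L$. By interlacing again, passing to a hyperplane divides it by at most $\lambda_{\max}$. This proves (b). □

### 3.4. BOUNDING

THEOREM 3.2. *As $\min\{k,n/k\}\to\infty$, $\ \rho(n,2n+k)\ge k^{(1-o(1))n/k}$.*

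*Proof.* Consider a play of the above strategy that ends with $j=n$ after at most $k$ cuts. Suppose that it contains $N$ completed rounds and $i\le\ell$ completed pairs. At most $k+1$ rounds are uncompleted, so

$$N\ge\frac{n-d-(k+1)g}{g+1}. \tag{7}$$

Let $\Lambda\ge1$ be the largest value of $\lambda_*$ during the play. By Lemmas 3.2 and 3.3, $\lambda_{\max}\le\mu\Lambda$ throughout. At the end, therefore,

$$(\mu\Lambda)^{d-i}\ge\det C\ge\mu^{gN}(L\mu\Lambda)^{-i}.$$

Since $i\le d$, it follows that

$$\Lambda\ge\mu^{gN/d}/(L\mu). \tag{8}$$

We next show that later cuts cannot undo this growth. Consider a moment at which $\lambda_*=\Lambda$, and let $i_0$ pairs have been completed by then. By Lemmas 3.2 and 3.3(a), the product of the $s+g$ smallest eigenvalues is at least $L^{-i_0}$. Hence $\det C\ge L^{-i_0}\Lambda^{d-i_0-s-g}$ at that moment. Each later pair divides $\det C$ by at most $L\mu\Lambda$, so at the end

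$$\det C\ge(L\mu)^{-\ell}\Lambda^{d-i-s-g}.$$

The final dimension is $d-i\ge t$. Consequently, at the end,

$$\lambda_{\max}\ge(L\mu)^{-\ell/t}\Lambda^{1-(s+g)/t}. \tag{9}$$

Let $c$ be an eigenvector for $\lambda_{\max}$. Choose $u$ with $B(u)=1$ and $\langle c,u\rangle^2=G(c)$. By (5), $P$ contains $o$ and at least one of $o\pm u$. Thus $w(P,c)\ge\sqrt{G(c)}$, and (4) gives

$$\rho(P,Q)\ge\sqrt{\lambda_{\max}}/(2\kappa). \tag{10}$$

Now fix $g\ge2$, and take $t=\lceil k/g\rceil$ and $s=\lceil k/g^2\rceil$. As $\min\{k,n/k\}\to\infty$, the requirements $t\ge s+g$ and $d\le n$ are eventually met, and

$$d\sim\frac{g+2}{2g}\,k,\qquad\log\mu\sim\log k,\qquad\frac{s+g}t\to\frac1g,\qquad\frac\ell t\le g.$$

The logarithms of $L$, $\mu$ and $\kappa$ are $O(\log n)$, and $\log n=o((n/k)\log k)$. Hence (7)–(10) give, uniformly over all plays,

$$\log\rho(P,Q)\ge\Big(\frac{g(g-1)}{(g+1)(g+2)}-o(1)\Big)\frac nk\log k.$$

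Apply Theorem 3.1(b). Since $g$ may be arbitrarily large, the result follows. □

When $k$ is comparable with $n$, cuts can interrupt every round. A different construction covers this range.

THEOREM 3.3. *Let $n\ge7$, $m\geq1$, $b=\lfloor n/7\rfloor$ and $q=\lceil m/b\rceil$. Then*

$$\rho(n,m)\ge\frac{b^{\,1+1/(2q)}}{108\,q^{5/2}}.$$

*Proof.* The proof is given in the Appendix.

## 4. The algorithm

The following procedure makes $2n+2r$ calls. Its first $n$ steps are those of Betke and Henk [5]. The later steps use rank-one updates and a determinant potential, as in [6, 10, 11]. We update an inner and an outer matrix together, which allows each step to use linear objectives only.

ENCLOSURE ALGORITHM

**Step 0.** Choose an integer $r\ge0$ and a weight $\omega\in\{1,\,1-1/n\}$.

**Step $i$**, for $i=1,\dots,n+r$.

*Step $i$.1.* If $i\le n$, choose $c\ne0$ orthogonal to $a^1,\dots,a^{i-1}$. Otherwise, choose $c$ attaining

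$$\lambda_{i-1}=\max_{c\ne0}\ \frac{c^TB_{i-1}^{-1}c}{c^TA_{i-1}c}.$$

*Step $i$.2.* Make the calls $c$ and $-c$, with answers $x^{i,+}$ and $x^{i,-}$. Set $a^i=x^{i,+}-x^{i,-}$ and $c^i=c/\langle c,a^i\rangle$.

*Step $i$.3.* If $i=n$, set $A_n=\sum_{j\le n}a^j(a^j)^T$ and $B_n=\sum_{j\le n}c^j(c^j)^T$. If $i>n$, set

$$A_i=\omega A_{i-1}+a^i(a^i)^T,\qquad B_i=\omega B_{i-1}+c^i(c^i)^T.$$

**Output.** $P=\{x\mid0\le\langle c^i,x-x^{i,-}\rangle\le1,\ i=1,\dots,n+r\}$.

THEOREM 4.1. *For every body $D$, the algorithm is well defined and $P\supseteq D$. Furthermore:*

(a) *if $r=0$, then $\rho(P,D)\le2^n-1$;*

(b) *if $r\ge1$ and $\omega=1$, then $\rho(P,D)\le5(n+r)(8r+8)^{n/(2r)}$;*

(c) *if $r\ge1$ and $\omega=1-1/n$, then $\rho(P,D)\le4n^{1+n/(2r)}$.*

*Proof.* Clearly $P\supseteq D$ and $w(D,c^i)=1$. Hence the matrix $M$ with entries $M_{ij}=\langle c^i,a^j\rangle$ satisfies $|M_{ij}|\le1$. Its leading $n\times n$ block is upper triangular with unit diagonal. Thus $M$ has rank $n$, all $A_i$ and $B_i$ are positive definite, and $\det(A_nB_n)=1$.

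For (a), we use the usual back substitution estimate. Write $y\in P-P$ as $\sum_j t_ja^j$. From $|\langle c^i,y\rangle|\le1$ we obtain $|t_i|\le1+\sum_{j>i}|t_j|$, and so $|t_i|\le2^{n-i}$. Hence $y\in(2^n-1)(D-D)$.

Now let $r\ge1$. Let $W_i$ be the total weight of the rank-one terms in $A_i$, which is also their total weight in $B_i$. Then $W_i=i$ in case (b), and $W_i=n$ in case (c). We have $y^TB_iy\le W_i$ for $y\in P-P$, and $c^TA_ic\le W_i\,w(D,c)^2$ for all $c$. Therefore, for $n\le i<n+r$,

$$w(P,c)\le\sqrt{W_i\,c^TB_i^{-1}c}\le W_i\sqrt{\lambda_i}\ w(D,c). \tag{11}$$

Put $a=a^{i+1}$ and $c=c^{i+1}$. The Cauchy–Schwarz inequality gives $1=\langle c,a\rangle^2\le(c^TA_ic)(a^TA_i^{-1}a)$. By the matrix determinant lemma,

$$\frac{\det(A_{i+1}B_{i+1})}{\det(A_iB_i)}\ge\omega^{2n}(a^TA_i^{-1}a)(c^TB_i^{-1}c)\ge\omega^{2n}\lambda_i.$$

With $\lambda=\min_{n\le i<n+r}\lambda_i$ and $\Delta=\det(A_{n+r}B_{n+r})$, it follows that

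$$(\omega^{2n}\lambda)^r\le\Delta. \tag{12}$$

In case (c), $|M_{ij}|\le1$ gives $\operatorname{tr}(A_{n+r}B_{n+r})\le n^2$. The eigenvalues of this product are positive, so $\Delta\le n^n$. Since $\omega^{2n}\ge1/16$, (11) and (12) prove (c).

In case (b), we use the zeros of $M$ to replace $n^n$ by roughly $r^n$. By the Cauchy–Binet formula, $\Delta$ is the sum of the squares of all $n\times n$ minors of $M$.

Give row $i$ the level $\alpha_i=i$ if $i\le n$, and $\alpha_i=0$ otherwise. Give column $j$ the level $\beta_j=\min\{j,n\}$. Then $M_{ij}=0$ whenever $\beta_j<\alpha_i$. Define

$$\theta=\sqrt{r/(r+1)},\qquad M'_{ij}=\theta^{\beta_j-\alpha_i}M_{ij}.$$

The levels of any $n$ columns sum to at most $n(n+1)/2+rn$. Those of any $n$ rows sum to at least $n(n+1)/2-rn$. Passing from $M$ to $M'$ therefore multiplies each squared minor by at least $\theta^{4rn}\ge e^{-2n}$.

We now bound the sum of the squared entries of $M'$, using $\sum_{h\ge0}\theta^{2h}=r+1$. Within the first $n$ columns, each of the $n+r$ rows contributes at most $r+1$. Within the first $n$ rows, each of the last $r$ columns contributes at most $r+1$. The remaining block contributes at most $r^2$. The total is at most $(n+3r)(r+1)$.

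Since $M'$ has rank $n$, the sum of its squared $n\times n$ minors is the product of its $n$ nonzero squared singular values. The arithmetic-geometric mean inequality gives

$$\Delta\le e^{2n}\Big[\frac{(n+3r)(r+1)}n\Big]^n\le e^{3r}\big[e^2(r+1)\big]^n.$$

By (12), $\sqrt\lambda\le5(8r+8)^{n/(2r)}$. Together with (11), this proves (b). □

COROLLARY 4.1. (a) *Formula (1) holds. Also, $\rho(n,2n+k)=2^{\Theta(n)}$ for each fixed $k\ge0$.*

(b) *The bounds (2) hold for each fixed $\alpha>2$.*

(c) *Ratio $6n$ can be guaranteed with $2n+2\lceil n\log_2n\rceil$ calls. For each fixed $a>0$, a guarantee of $n(\log n)^a$ requires $\Omega(n\log n/\log\log n)$ calls.*

*Proof.* For (1), combine Theorem 3.2 with Theorem 4.1(b), taking $r=\lfloor k/2\rfloor$. For fixed $k$, use Theorem 4.1(a), Theorem 3.2 with a sufficiently large constant in place of $k$, and the fact that $\rho(n,m)$ is nonincreasing in $m$.

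For (b), Theorem 4.1(c) gives the upper bound. Theorem 3.3 gives the lower bound, since $q\le7\alpha+1$ for large $n$.

For (c), take $r=\lceil n\log_2n\rceil$ in Theorem 4.1(c). Conversely, if $m\le\delta n\log n/\log\log n$, then $q\le8\delta\log n/\log\log n$ for large $n$. Theorem 3.3 then gives

$$\rho(n,m)\ge n(\log n)^{1/(16\delta)-5/2-o(1)},$$

which exceeds $n(\log n)^a$ when $\delta$ is small. □

## 5. Computational issues

Each of the last $r$ steps requires two convex programs with linear objectives over $D$, and one symmetric generalized eigenvalue problem of order $n$. No interior point or radius of $D$ is needed. The analysis assumes exact arithmetic.

To compute $\hat y$ as in [4], one needs an enclosure with few vertices. A simplex can be obtained without further calls.

THEOREM 5.1. *The data of the Enclosure Algorithm determine a simplex $S\supseteq D$ whose ratio is at most $2n$ times the applicable bound of Theorem 4.1.*

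*Proof.* If $r=0$, choose affine coordinates in which $P=[0,1]^n$. The simplex $\{\xi\ge0\mid\sum_i\xi_i\le n\}$ contains $P$ and lies in $[0,n]^n$.

If $r\ge1$, choose $i$ with $\lambda_i=\lambda$, and let $\bar x$ be any answer. The ellipsoid

$$E=\{x\mid(x-\bar x)^TB_i(x-\bar x)\le W_i\}$$

contains $P$. By (11), $\rho(E,D)\le2W_i\sqrt\lambda$. In coordinates in which $E$ is the unit ball, take a regular simplex circumscribed about $E$. It lies in the concentric ball of radius $n$. □

COROLLARY 5.1. *Consider $(2n+k)$-call procedures that output a simplex, and estimate $\max_Df$ by the largest value of $f$ at its vertices. For convex quadratic functions $f$ that are positive on $\Re^n$, the best guaranteed overestimation factor is $k^{(2+o(1))n/k}$ as $\min\{k,n/k\}\to\infty$.*

*Proof.* In this range $2n=k^{o(n/k)}$. By Theorem 5.1, formula (1) therefore holds for simplices. Now apply Theorem 2.1. □

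## 6. Examples

First let $0<\delta<1$, and take

$$D=\{x\in[0,1]^2\mid|x_1-x_2|\le\delta\},\qquad f(x)=1+(x_1-x_2)^2/\delta^2.$$

Then $\max_Df=2$. The simplex of [4] has vertices $0$, $Me_1$ and $Me_2$, where $M>2$. It gives an estimate above $4/\delta^2$, which is unbounded as $\delta\downarrow0$. By Theorem 3.1(a), no choice of three calls gives a finite guarantee in the plane. By Theorem 4.1(a), four calls give ratio at most $3$.

Next let $n=4$, and take the set from Corollary 3.1,

$$D=\operatorname{conv}\{0,\ (1,0,0,0),\ (1,1,0,0),\ (0,1,1,0),\ (1,0,1,1)\}.$$

With $r=0$, the algorithm may use the calls $\pm e_1,\dots,\pm e_4$. It may receive the listed nonzero vertices, in order, as maximizers, and $0$ as every minimizer. Its output is then $[0,1]^4$.

For $c=(1,-1,2,-3)$, the range of $\langle c,\cdot\rangle$ is $[0,1]$ on $D$ and $[-4,3]$ on the cube. The width is overstated by the factor $7=F_6-1$. Correspondingly, the function $1+(2\langle c,x\rangle-1)^2$ has maximum $2$ on $D$ and $82$ on the cube.

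## 7. Concluding remarks

For procedures in the sense of Definition 2.1, the containing simplex construction of [4] can be improved to the following extent.

(1) A finite guarantee first becomes possible at $2n$ calls. It remains exponential in $n$ after any fixed number of further calls.

(2) When $k$ and $n/k$ are large, $k$ further calls reduce the ratio to $k^{(1+o(1))n/k}$, and the exponent is asymptotically optimal. A polynomial ratio is attainable with $(2+\delta)n$ calls for every fixed $\delta>0$, but not with $2n+o(n)$ calls.

(3) No linear number of calls gives ratio $n^{1+o(1)}$, whereas $O(n\log n)$ calls give a polytope of ratio $6n$.

We have not determined the exact growth rate of $\rho(n,2n)$ or the exact exponent in (2), and a factor $\log\log n$ remains in Corollary 4.1(c). The lower bounds do not cover procedures that are randomized, that inspect the constraints defining $D$, or that adapt their calls to a given factor. They concern the initial enclosure, and not the number of later branch and bound iterations.

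## Appendix

LEMMA A.1. *Let $V\subseteq\Re^n$ be a subspace of dimension at least $2b$. Suppose that the squared lengths of the projections of $v^1,\dots,v^N$ onto $V$ sum to at most $H$, where $H>0$. Then some unit vector $u\in V$ satisfies $|\langle v^i,u\rangle|\le\sqrt H/b$ for all $i$.*

*Proof.* The form $B(u)=\sum_i\langle v^i,u\rangle^2$ has trace at most $H$ on $V$. If it is singular, take $u$ in its kernel. Otherwise, note that $B(y)\le(H/b)|y|^2$ on the span of its $b$ lowest eigenvectors. By Lemma 3.1, this span contains a vector $y$ with $B(y)=b$ and $|\langle v^i,y\rangle|\le1$ for all $i$. Then $|y|\ge b/\sqrt H$, and we take $u=y/|y|$. □

*Proof of Theorem 3.3.* We may assume that the procedure makes exactly $qb$ calls, with unit vectors $c^1,\dots,c^{qb}$. Put

$$\varepsilon=\sqrt{q/b},\qquad\tau=q^{3/2},\qquad\sigma=(\sqrt b/q^2)^{1/q},$$

so that $\tau\sigma^q=1/\varepsilon$. Since $q^{2/q}<3$, it suffices to show that the guarantee is at least $b\sigma/(36q^{5/2})$.

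*Case 1: $\sigma<6$.* Answer each call $c^i$ with the point $c^i$, and let $\bar Q$ be the convex hull of the answers. Lemma A.1 gives a unit vector $u$ with $|\langle c^i,u\rangle|\le\varepsilon$ for all $i$. Then $\pm u/\varepsilon\in\bar P$ and $w(\bar Q,u)\le2\varepsilon$. By Lemma 2.1, the guarantee is at least $b/q$, which is enough.

*Case 2: $\sigma\ge6$.* Divide the calls into $q$ phases of $b$ calls each. For $l=1,\dots,q$, put $h_l=q+1-l$ and $R_l=\tau\sigma^l$. Phase $l$ uses a subspace $V_{l-1}$ of dimension at most $3b$. The first, $V_0$, is any subspace of dimension $3b$.

When the call $c^i$ arrives in phase $l$, choose a unit vector $u^i$ orthogonal to $V_{l-1}$, to $c^i$, and to all earlier vectors $c^j$ and $u^j$ of this phase. These conditions leave a subspace of dimension at least $n-5b\ge2b$. By Lemma A.1, we may also require that $|\langle c^j,u^i\rangle|\le\varepsilon$ for all $j<i$. Create the point

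$$z^i=h_lc^i+R_lu^i,$$

and answer with a maximizer of $c^i$ among $z^1,\dots,z^i$.

The right-hand side of the new inequality is at least $h_l$. For an earlier call $j$ of the same phase, $\langle c^j,z^i\rangle\le h_l$. For a call $j$ of an earlier phase,

$$\langle c^j,z^i\rangle\le h_l+R_l\varepsilon\le h_{l-1}.$$

Thus $z^i$ satisfies all earlier inequalities. It satisfies the later ones by the choice of the answers. Hence $\bar Q=\operatorname{conv}\{z^i\}$ lies in $\bar P$, and

$$\bar P\supseteq\{y\mid|\langle c^i,y\rangle|\le1\text{ for all }i\}. \tag{13}$$

At the end of phase $l$, let $C_l$ and $U_l$ be the matrices whose columns are the vectors $c^i$ and $u^i$ of that phase. The squared singular values of $C_l$ sum to $b$. We can therefore write $C_l=C_l'+C_l''$, where $\|C_l'\|\le\sqrt q$ in operator norm and $\operatorname{rank}C_l''\le b/q$. Put

$$X_l=h_lC_l'+R_lU_l.$$

Since $U_l$ has orthonormal columns and $\|h_lC_l'\|\le\tau$, all $b$ singular values of $X_l$ lie in $[R_l/2,\,2R_l]$. Let $\Pi_l$ be the orthogonal projection onto $\ker X_l^T$, and set $V_l=\Pi_lV_{l-1}$. This completes the construction.

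Take $y_0\in V_0$, and let $y_l=\Pi_ly_{l-1}$. Since $U_l^Ty_{l-1}=0$, we have $|X_l^Ty_{l-1}|\le\tau|y_0|$. Hence $|y_l-y_{l-1}|\le2\sigma^{-l}|y_0|$. Summing gives

$$|y_q-y_l|\le3\sigma^{-l-1}|y_0|,\qquad l=0,\dots,q.$$

In particular $|y_q|\ge|y_0|/2$, so $\dim V_q=3b$. Put $\gamma=\sigma/(12\tau)$. Because $X_l^Ty_l=0$,

$$|X_l^Ty_q|\le2R_l\,|y_q-y_l|\le|y_q|/\gamma,\qquad l=1,\dots,q.$$

The ranks of the matrices $C_l''$ sum to at most $b$. We may thus choose a subspace $V\subseteq V_q$ of dimension $2b$ that is orthogonal to all of their ranges. For $y\in V$,

$$\sum_i\langle\gamma z^i,y\rangle^2=\gamma^2\sum_{l=1}^q|X_l^Ty|^2\le q|y|^2 .$$

The squared lengths of the projections onto $V$ of all the vectors $\gamma z^i$ and $c^i$ therefore sum to at most $2bq+bq$. By Lemma A.1, some unit vector $u$ satisfies

$$|\langle c^i,u\rangle|\le\sqrt3\,\varepsilon\quad\text{and}\quad|\langle z^i,u\rangle|\le\sqrt3\,\varepsilon/\gamma\quad\text{for all }i.$$

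From (13), $w(\bar P,u)\ge2/(\sqrt3\,\varepsilon)$, while $w(\bar Q,u)\le2\sqrt3\,\varepsilon/\gamma$. By Lemma 2.1, the guarantee is at least $\gamma/(3\varepsilon^2)=b\sigma/(36q^{5/2})$. □
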